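# Near-Optimal Adversarially Robust Margin Bounds for Kernel Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the robust margins of a kernel classifier on its training set control its adversarial test error. Bietti, Mialon, Chen and Mairal (2019) gave a bound for every kernel with a non-expansive feature map, which charges each training example the largest loss of margin that an adversary could cause. We replace this charge by the loss that actually occurs, and determine the best possible bound up to logarithmic factors. For unit-norm classifiers, features of norm at most $B$ and $\ell_2$ perturbations of radius $\epsilon$, we (i) show that a dimension-free bound exists if and only if the robust margin exceeds $\epsilon B/\sqrt{\epsilon^2+B^2}$, (ii) prove a first-order bound for all margins and dimensions when $\epsilon\le B$, and (iii) give matching lower bounds, including near the threshold, where the answer is governed by spherical codes.

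## 1 Introduction

A classifier that resists adversarial perturbations on its training set may fail to resist them on new data (Schmidt et al., 2018). Margin bounds address this problem by controlling the adversarial test error with quantities measured on the sample.

Bietti et al. (2019, Proposition 1) obtained such a bound in a reproducing kernel Hilbert space (RKHS) $\mathcal H$ with a non-expansive feature map. With high probability, for all $f\in\mathcal H$ and $\gamma>0$,
$$
\operatorname{err}(f,\epsilon)\le \frac1n\sum_{i=1}^n \mathbf 1\{y_if(x_i)<\gamma+2\epsilon\|f\|\}+\tilde O\Big(\frac{\|f\|\bar B}{\gamma\sqrt n}\Big), \tag{1}
$$
where $\bar B^2=\frac1n\sum_iK(x_i,x_i)$. The first term treats $f$ as if it decreased at the largest possible rate around every example. It can equal one even when $f$ is positive and constant around each example of a positively labeled sample. In particular, (1) gives no credit for the local stability that adversarial training aims to produce.

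In this paper, we work with the *robust margin*, which is the smallest margin over the perturbation ball. We ask how many samples are needed for it to generalize, under the same assumption on the kernel.

**Summary of the contributions.**

- We strengthen (1) by reducing its empirical term while keeping the order of its remainder (Theorem 1).
- We prove a bound for all robust margins and dimensions (Theorem 2), and show that its joint dependence on the margin, radius, feature norm, dimension, sample size and empirical loss is optimal up to logarithms (Theorem 3).
- We find the exact margin at which dimension-free guarantees stop being possible (Corollary 4).

**Related work.** Without an adversary, margin bounds for Hilbert balls are classical (Bartlett and Mendelson, 2002). Their optimal form, logarithms included, is due to Larsen and Schalburg (2025), with lower bounds by Grønlund et al. (2020). Khim and Loh (2018), Yin et al. (2019), Awasthi et al. (2020) and Xiao et al. (2024) bound adversarial Rademacher complexities of linear models and neural networks. The closest general method is that of Mustafa et al. (2022), who discretize the perturbation set and also obtain optimistic rates. For an RKHS ball, this discretization multiplies the usual complexity by the input dimension. Montasser et al. (2019) and Hanneke and Shaeiri (2026) study the error of specially designed improper learners, whereas (1) and our bounds hold for every $f$ at once.

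Our proofs borrow the disambiguation theorem of Alon et al. (2022), the bound on spherical codes of Kabatiansky and Levenshtein (1978), and the Gaussian perturbations of Langford and Shawe-Taylor (2002). Our lower bounds give each classifier its own vulnerable direction, an idea found in Feldman (2016) and Montasser et al. (2019).

## 2 Robust Margins of Kernel Classifiers

This section fixes the setting and introduces the quantities that appear in our bounds.

### 2.1 Non-expansive kernels and robust margins

Let $K$ be a kernel on $\mathbb R^d$ with RKHS $\mathcal H$ and feature map $\Phi$, so that $f(x)=\langle f,\Phi(x)\rangle$. We assume throughout that $K$ is *non-expansive*:
$$
\|\Phi(x)-\Phi(x')\|\le\|x-x'\|_2 .
$$
The convolutional kernels of Bietti and Mairal (2019) have this property, and it is the only property of those kernels used to prove (1).

Fix $\epsilon>0$, and let $z_i=(x_i,y_i)$, $i\le n$, be i.i.d. from a distribution $P$ on $\mathbb R^d\times\{-1,1\}$. The robust margin, the adversarial error and the empirical robust margin loss are
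$$
M_f(z)=\min_{\|\delta\|_2\le\epsilon}yf(x+\delta),\qquad
\operatorname{err}(f,\epsilon)=P(M_f(z)<0),\qquad
R_n^\gamma(f)=\frac1n\sum_{i=1}^n\mathbf 1\{M_f(z_i)<\gamma\}.
$$
We state all results for $\|f\|\le1$. For a general $f\ne0$, apply them to $f/\|f\|$ with margin $\gamma/\|f\|$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal positive constants.

### 2.2 The critical margin

Given a bound $B$ on $\|\Phi(x)\|$, define the *critical margin* and its pointwise version by
$$
\kappa=\frac{\epsilon B}{\sqrt{\epsilon^2+B^2}},\qquad
\kappa(x)=\frac{\epsilon\|\Phi(x)\|}{\sqrt{\epsilon^2+\|\Phi(x)\|^2}} .
$$
Here is the intuition. To have margin $\gamma$ at $x$, a unit vector $f$ needs a component $\gamma/B$ along $y\Phi(x)$. This leaves norm $\sqrt{1-\gamma^2/B^2}$ for a direction that the sample does not reveal. An adversary can flip the prediction along that direction when $\epsilon\sqrt{1-\gamma^2/B^2}>\gamma$, that is, when $\gamma<\kappa$.

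For $0<\gamma\le B$, put
$$
k=\frac{B^2}{\gamma^2},\qquad s=\frac{\kappa-\gamma}{\gamma},\qquad k_d=\min\{k^2,(dk^2)^{1/3}\},
$$
and write $s_\pm=\max\{\pm s,0\}$. With the convention $1/0=\infty$, our complexity measure and the accompanying logarithm are
$$
D=k+d\,s_+^2+\min\Big\{k_d,\frac{k}{s_-}\Big\},\qquad
\Lambda=\log\Big(2+\min\Big\{d,\frac1{|s|}\Big\}\Big). \tag{2}
$$

## 3 Guarantees on Adversarial Generalization and Their Optimality

We first give a dimension-free bound, then a bound for all margins, and finally the lower bounds.

### 3.1 A dimension-free guarantee

The following result, proved in Appendix A, needs no boundedness assumption.

**Theorem 1 (Dimension-free robust margin bound).** *With probability at least $1-\beta$, for all $\gamma>0$ and $\|f\|\le1$,*
$$
\begin{aligned}
\operatorname{err}(f,\epsilon)\le{}&\frac1n\sum_{i=1}^n\mathbf 1\big\{y_if(x_i)<\epsilon+\gamma\ \text{ and }\ M_f(z_i)<\kappa(x_i)+\gamma\big\}\\
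&+\frac{12\bar B}{\gamma\sqrt n}+3\sqrt{\frac{\log\big(6(2+|\log_2\gamma|)^2/\beta\big)}{2n}} .
\end{aligned}
$$

This implies (1). Replacing $2\epsilon$ by $\epsilon$ only requires normalizing $f$. The new ingredient is the second condition: an example is not charged once its robust margin reaches $\kappa(x_i)+\gamma$, even if the Lipschitz argument cannot certify it.

### 3.2 A guarantee for all margins

Our main result, proved in Appendices B and D, covers both sides of the critical margin.

**Theorem 2 (Robust margin bound in all regimes).** *Suppose that $K(x,x)\le B^2$ almost surely and $\epsilon\le B$. With probability at least $1-\beta$, for all $\gamma\in(0,B]$ and $\|f\|\le1$,*
$$
\operatorname{err}(f,\epsilon)\le R_n^\gamma(f)+C\Big(\sqrt{R_n^\gamma(f)\,\zeta}+\zeta\Big),\qquad
\zeta=\frac{D\Lambda^2\log^2(2n)+\log(1/\beta)}{n}.
$$

Two earlier arguments give bounds in terms of $R_n^\gamma$. The Lipschitz argument behind (1), after normalization, has complexity $B^2/(\gamma-\epsilon)^2$ and requires $\gamma>\epsilon$. Discretizing the perturbation ball has complexity $dk$. The table compares these with $D$, omitting constants and logarithms.

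| Robust margin | Earlier arguments | Theorem 2 |
|---|---|---|
| $\gamma\le\kappa/2$ | $dk$ | $(B^2+d\epsilon^2)/\gamma^2$ |
| $\kappa/2<\gamma\le\kappa$ | $dk$ | $k+k_d+ds^2$ |
| $\kappa<\gamma\le\epsilon$ | $dk$ | $k+\min\{k_d,\ B^2/(\gamma(\gamma-\kappa))\}$ |
| $\gamma>\epsilon$ | $\min\{dk,\ B^2/(\gamma-\epsilon)^2\}$ | $k+\min\{k_d,\ B^2/(\gamma(\gamma-\kappa))\}$ |

For small margins, the dimension multiplies $\epsilon^2$ instead of $B^2$. Above the threshold, the excess margin enters to the first power instead of the second. At $\gamma=\epsilon$, where the Lipschitz argument gives nothing, we have $D\lesssim(B/\epsilon)^4$ and $\Lambda\lesssim\log(2B/\epsilon)$ in every dimension.

### 3.3 Matching lower bounds

The next two results are proved in Appendices C and D.

**Theorem 3 (Optimality).** *Let $d,n\ge1$, $0<\epsilon,\gamma\le B$ and $\ell\in[0,1]$, and suppose that $D\ge C$. There are a non-expansive kernel on $\mathbb R^d$ and a distribution with $K(x,x)\le B^2$ almost surely such that, with probability at least $c$, some $\|f\|\le1$ satisfies $R_n^\gamma(f)\le\ell$ and*
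$$
\operatorname{err}(f,\epsilon)\ge R_n^\gamma(f)+c\min\Big\{1,\sqrt{\frac{\ell D}{n}}+\frac Dn\Big\}.
$$

**Corollary 4 (Exact threshold).** *Fix any $\epsilon,B,\gamma>0$, and consider non-expansive kernels and distributions with $K(x,x)\le B^2$ almost surely.*

1. *If $\gamma>\kappa$, then in every dimension, with high probability, all $\|f\|\le1$ satisfy $\operatorname{err}(f,\epsilon)\le R_n^\gamma(f)+\tilde O\big(B/((\gamma-\kappa)\sqrt n)\big)$.*
2. *If $\gamma\le\kappa$, then for every $n$ and $a<1$ there are a dimension, a kernel and a distribution such that, almost surely, some $\|f\|\le1$ has $R_n^\gamma(f)=0$ and $\operatorname{err}(f,\epsilon)\ge a$.*

Theorems 2 and 3 rest on one geometric estimate. Say that examples $z_1,\dots,z_N$ with $\|\Phi(x_i)\|\le B$ are *$\gamma$-shattered* if, for every $S\subseteq[N]$, some $\|f_S\|\le1$ satisfies
$$
M_{f_S}(z_i)<0\quad(i\in S),\qquad M_{f_S}(z_i)\ge\gamma\quad(i\notin S).
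$$
Let $V(\gamma)$ be the largest such $N$ over all non-expansive kernels on $\mathbb R^d$.

**Proposition 5 (Robust shattering dimension).** *If $0<\epsilon,\gamma\le B$, then $cD\le V(\gamma)\le C\Lambda^2D$.*

Some logarithmic factor is needed here: at $\gamma=\kappa$, the quantity $D$ is bounded in $d$, while we show that $V(\kappa)\ge\lfloor\log_2(d+1)\rfloor$. We do not claim that our logarithms are optimal. Without an adversary, the bound of Larsen and Schalburg (2025) has better ones, and the approximate disambiguations of Alon et al. (2026) may help reduce the factor $\log^2(2n)$. Our lower bounds concern the class of all non-expansive kernels, so a particular kernel may admit a better bound.

## References

- Alon, N., Hanneke, S., Holzman, R., and Moran, S. A theory of PAC learnability of partial concept classes. *FOCS 2021*, 2022.
- Alon, N., Hanneke, S., Moran, S., and Waknine, T. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.
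- Awasthi, P., Frank, N., and Mohri, M. Adversarial learning guarantees for linear hypotheses and neural networks. *ICML*, 2020.
- Bartlett, P. and Mendelson, S. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.
- Bietti, A. and Mairal, J. Group invariance, stability to deformations, and complexity of deep convolutional representations. *JMLR*, 2019.
- Bietti, A., Mialon, G., Chen, D., and Mairal, J. A kernel perspective for regularizing deep neural networks. *ICML*, 2019.
- Cohn, H. and Zhao, Y. Sphere packing bounds via spherical codes. *Duke Math. J.*, 2014.
- Feldman, V. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NIPS*, 2016.
- Grønlund, A., Kamma, L., and Larsen, K. G. Near-tight margin-based generalization bounds for support vector machines. *ICML*, 2020.
- Hanneke, S. and Shaeiri, A. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
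- Kabatiansky, G. and Levenshtein, V. On bounds for packings on a sphere and in space. *Probl. Inf. Transm.*, 1978.
- Khim, J. and Loh, P.-L. Adversarial risk bounds via function transformation. arXiv:1810.09519, 2018.
- Langford, J. and Shawe-Taylor, J. PAC-Bayes and margins. *NIPS*, 2002.
- Larsen, K. G. and Schalburg, N. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.
- Mohri, M., Rostamizadeh, A., and Talwalkar, A. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.
- Montasser, O., Hanneke, S., and Srebro, N. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.
- Mustafa, W., Lei, Y., and Kloft, M. On the generalization analysis of adversarial learning. *ICML*, 2022.
- Schmidt, L., Santurkar, S., Tsipras, D., Talwar, K., and Madry, A. Adversarially robust generalization requires more data. *NeurIPS*, 2018.
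- Xiao, J., Sun, R., Long, Q., and Su, W. Bridging the gap: Rademacher complexity in robust and standard generalization. arXiv:2406.05372, 2024.
- Yin, D., Ramchandran, K., and Bartlett, P. Rademacher complexity for adversarially robust generalization. *ICML*, 2019.

---

Appendix A proves a geometric inequality and deduces Theorem 1. Appendices B and C prove the upper and lower bounds of Proposition 5. Appendix D turns them into the remaining statements on generalization.

## A Details on the Dimension-Free Guarantee

### A.1 Comparing a robust and a non-robust classifier

Replace $\Phi$ by $x\mapsto\lambda\Phi(x/\lambda)$, and multiply the inputs and $\epsilon,B,\gamma$ by $\lambda>0$. This multiplies $\kappa$ and all robust margins by $\lambda$, and preserves non-expansiveness, $k$ and $s$. Since $\kappa^{-2}=\epsilon^{-2}+B^{-2}$, the choice $\lambda=\kappa/\epsilon^2$ leads to *standard units*, in which
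$$
\kappa=\epsilon^2,\qquad \epsilon^2+\kappa^2/B^2=1 .
$$
In these units, define
$$
\tau=1+\epsilon^2-2\gamma-\frac{\gamma^2}{B^2}=(\kappa-\gamma)\Big(2+\frac{\kappa+\gamma}{B^2}\Big). \tag{3}
$$

**Lemma 6.** *Work in standard units. Let $z=(x,y)$ and $p=y\Phi(x)$. Suppose that $M_g(z)\ge\gamma$, that $\|f\|\le1$, and that $yf(x+\delta)<0$ for some $\|\delta\|\le\epsilon$. Then $v=p-y\Phi(x+\delta)$ satisfies $\|v\|\le\epsilon$ and*
$$
\|f-g-v\|^2+(\epsilon^2-\|v\|^2)+\Big(\|g\|^2-\frac{\gamma^2}{B^2}\Big)\le2\langle g-f,p+g\rangle+\tau. \tag{4}
$$

*Proof.* Non-expansiveness gives $\|v\|\le\epsilon$. The left side of (4) equals
$$
\|f-g\|^2+\|g\|^2+2\langle g-f,v\rangle+\epsilon^2-\gamma^2/B^2 .
$$
We have $\|f-g\|^2+\|g\|^2\le1+2\langle g-f,g\rangle$. Moreover $\langle g-f,p-v\rangle\ge\gamma$, so $\langle g-f,v\rangle\le\langle g-f,p\rangle-\gamma$. Substituting these two inequalities gives (4). ∎

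Above the critical margin, a hyperplane therefore separates robust classifiers from non-robust ones.

**Lemma 7.** *Suppose that $\|\Phi(x)\|\le B$ and $\gamma>\kappa$. Let $G\subseteq\mathcal H$ be a nonempty closed convex set whose elements have robust margin at least $\gamma$ at $z=(x,y)$. There are $g\in G$ and a unit vector $\nu$ such that*
$$
\langle f-g,\nu\rangle\ge0\ \text{ for } f\in G,\qquad
\langle f-g,\nu\rangle\le-\frac{\gamma-\kappa}{2B}\ \text{ if }\|f\|\le1\text{ and }M_f(z)<0 .
$$

*Proof.* The statement is invariant under rescaling, so use standard units. Let $g$ be the projection of $-p$ onto $G$. Since $\langle g,p\rangle\ge\gamma$, we have $\|g\|\ge\gamma/B$ and $p+g\ne0$. Put $\nu=(p+g)/\|p+g\|$. The first inequality is the optimality condition for the projection. For the second, drop the first two terms of (4), which are nonnegative:
$$
2\langle g-f,p+g\rangle\ge\|g\|^2-\frac{\kappa^2}{B^2}+2(\gamma-\kappa)\ge\frac{\gamma-\kappa}{B}(\|g\|+2B)\ge\frac{\gamma-\kappa}{B}\|p+g\|. \qquad∎
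$$

### A.2 Proof of Theorem 1

Fix $t>0$. For each $z$, let $G_z$ be the closure of $\{f:\|f\|\le1,\ M_f(z)>\kappa(x)+t\}$. This set is convex because $f\mapsto M_f(z)$ is concave. If it is empty, put $a_f(z)=0$. Otherwise $\Phi(x)\ne0$, and we apply Lemma 7 with $B=\|\Phi(x)\|$ and margin $\kappa(x)+t$ to define
$$
a_f(z)=1+\frac{2\|\Phi(x)\|}{t}\langle f-g_z,\nu_z\rangle .
$$
This function is measurable in $z$. Indeed, $\mathcal H$ is separable, and the projection $g_z$ is a limit of near-minimizers chosen from a fixed countable dense subset of the unit ball.

Put $b_f(z)=(yf(x)-\epsilon)/t$ and $\psi_f=\phi(\max\{a_f,b_f\})$, where $\phi(r)=\min\{1,(1-r)_+\}$. If $M_f(z)<0$, then $a_f(z)\le0$ by Lemma 7, and $b_f(z)\le0$ because $f$ is 1-Lipschitz. Thus $\psi_f(z)=1$. On the other hand, $\psi_f(z)=0$ if $M_f(z)>\kappa(x)+t$ or $yf(x)\ge\epsilon+t$.

Let $\hat{\mathfrak R}(\psi)=\mathbb E_\sigma\sup_{\|f\|\le1}\frac1n\sum_i\sigma_i\psi_f(z_i)$ be the empirical Rademacher complexity. The functions $a_f(z)$ and $b_f(z)$ are affine in $f$, with gradients of norm at most $2\|\Phi(x)\|/t$ and $\|\Phi(x)\|/t$. The contraction inequality and the identity $\max\{a,b\}=(a+b+|a-b|)/2$ give
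$$
\hat{\mathfrak R}(\psi)\le\hat{\mathfrak R}(a)+\hat{\mathfrak R}(b)\le\frac{3\bar B}{t\sqrt n}.
$$
By the Rademacher bound for $[0,1]$-valued classes (Mohri et al., 2018, Theorem 3.3), with probability at least $1-\beta'$, all $\|f\|\le1$ satisfy
$$
\mathbb E\psi_f\le\frac1n\sum_i\psi_f(z_i)+2\hat{\mathfrak R}(\psi)+3\sqrt{\frac{\log(2/\beta')}{2n}}.
$$
Apply this for every $j\in\mathbb Z$, with $t=2^j$ and $\beta'=\beta/(3(1+|j|)^2)$. These failure probabilities sum to less than $\beta$. Given $\gamma$, choose $2^j\in[\gamma/2,\gamma)$. Then $|j|\le1+|\log_2\gamma|$, and the theorem follows. ∎

## B Details on the Upper Bound in Proposition 5

Fix $\gamma$-shattered examples $z_1,\dots,z_N$ and their classifiers $f_S$. Put $p_i=y_i\Phi(x_i)$. For $i\in S$, choose a perturbation $\delta_{i,S}$ on which $f_S$ has negative margin, and put $v_{i,S}=p_i-y_i\Phi(x_i+\delta_{i,S})$. Then
$$
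\langle f_S,p_i-v_{i,S}\rangle<0,\qquad\langle f_{S'},p_i-v_{i,S}\rangle\ge\gamma\qquad(i\in S,\ i\notin S'). \tag{5}
$$
For each $i$, the map $0\mapsto0$, $\delta_{i,S}\mapsto v_{i,S}$ is non-expansive. We write $H_2$ for binary entropy in bits.

### B.1 Margins away from the critical value

**Lemma 8.** *We have $N\lesssim(B^2+d\epsilon^2)/\gamma^2$. If $\gamma>\kappa$, we also have $N\le16k/s^2$.*

*Proof.* Let $\xi$ be a standard Gaussian vector in the finite-dimensional span of all $f_S,p_i,v_{i,S}$, and let $\xi'$ be one in $\mathbb R^d$. The Sudakov–Fernique inequality gives
$$
\mathbb E\max_{T\ni i}\langle\xi,v_{i,T}\rangle_+\le\mathbb E\max_{T\ni i}\langle\xi',\delta_{i,T}\rangle_+\le\epsilon\sqrt d .
$$
Hence $\mathbb E\max_{T\ni i}|\langle\xi,p_i-v_{i,T}\rangle|\le\rho:=B+2\epsilon\sqrt d$.

Draw $S$ uniformly and observe $Y=f_S+\sigma\xi$, where $\sigma=\gamma/(8\rho)$. Guess that $i\in S$ exactly when $\min_{T\ni i}\langle Y,p_i-v_{i,T}\rangle<\gamma/2$. By (5) and Markov's inequality, each guess is wrong with probability at most $1/4$. The bits of $S$ are independent, so Fano's inequality gives $I(S;Y)\ge N(1-H_2(1/4))\log2$. Comparing the law of $Y$ given $S$ with that of $\sigma\xi$ gives $I(S;Y)\le1/(2\sigma^2)$. This proves the first claim.

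For the second, let $\nu_i$ be given by Lemma 7 for the convex hull of $\{f_S:i\notin S\}$. Put $\sigma_i=1$ if $i\notin S$ and $\sigma_i=-1$ otherwise. For uniform $S$,
$$
\frac{N(\gamma-\kappa)}{4B}\le\mathbb E\Big\langle f_S,\sum_i\sigma_i\nu_i\Big\rangle\le\sqrt N. \qquad∎
$$

If $s\le-1/10$, the lemma gives $N\lesssim k$. If $s\ge1/10$, it gives $N\lesssim k+ds^2$, because $\epsilon\le B$ implies $\epsilon\le\sqrt2\kappa=\sqrt2(1+s)\gamma$. It remains to treat $|s|\le1/10$.

### B.2 Spherical codes

Let $A(d,\alpha)$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise inner products at most $\alpha$. The next estimate is a form of the bound of Kabatiansky and Levenshtein (1978). We include a derivation to make its uniformity in $d$ and $\alpha$ explicit.

**Lemma 9.** *For $0<\alpha\le1/5$, we have $\log A(d,\alpha)\lesssim(1+d\alpha^2)\log(1/\alpha)$.*

*Proof.* We may assume $d\ge3$. Let $\mu$ be the law of one coordinate of a uniform point on the sphere. The linear programming bound (Cohn and Zhao, 2014, Theorem 3.1) states that $A(d,\alpha)\le F(1)/\int F\,d\mu$ whenever $F$ is continuous, positive definite on the sphere, nonpositive on $[-1,\alpha]$, and has positive integral.

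The orthonormal polynomials $P_j$ of $\mu$ are normalized Gegenbauer polynomials. They are positive definite, $P_j(1)^2$ is the dimension of the spherical harmonics of degree $j$, and
$$
tP_j=b_{j+1}P_{j+1}+b_jP_{j-1},\qquad b_0=0,\qquad b_j^2=\frac{j(j+d-3)}{(2j+d-2)(2j+d-4)}\quad(j\ge1).
$$
Take $J=\lceil24d\alpha^2\rceil\le d$. Let $\lambda$ be the largest eigenvalue of this recurrence restricted to degrees $0,\dots,J$, with nonnegative unit eigenvector $(c_j)$. Then $\lambda\ge b_J\ge\sqrt{J/(6d)}\ge2\alpha$. For $Q=\sum_{j\le J}c_jP_j$, the polynomial
$$
F=(t-\alpha)Q^2=(\lambda-\alpha)Q^2+b_{J+1}c_JP_{J+1}Q
$$
is positive definite and has integral $\lambda-\alpha\ge\alpha$. Also $F(1)\le\sum_{j\le J}P_j(1)^2\le\binom{d+J}{J}$. Therefore $A(d,\alpha)\le\alpha^{-1}(e(1+d/J))^J$, which gives the claim. ∎

### B.3 Margins near the critical value

Assume $\epsilon\le B$ and $|s|\le1/10$, and use standard units. Then $\kappa=\epsilon^2\in[1/2,1)$, $\gamma\asymp1$ and $B^2\asymp k$. By (3), $\tau$ has the sign of $s$, and $0.9|s|\le|\tau|\le7|s|$.

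**Lemma 10.** *Let $u\in(0,1]$, $L=\log_2(4/u)$ and $\omega=u+\tau_+$. Then*
$$
N\lesssim L\min\{k/u,k^2\}+L^2(1+d\omega^2).
$$
*If $\tau\le-u$, the second term can be omitted.*

*Proof.* We pass to a large family of sets $S$ on which the mean of $f_S$ is stable under conditioning, in the manner of energy-increment arguments in combinatorics. On this family, (4) forces $v_{i,S}$ to be close to the centered classifier. Many of the perturbations $\delta_{i,S}$ then form a spherical code.

Put $\eta=2000L/N$. Unless the first term already bounds $N$, we may assume
$$
\eta\le c_0\max\{u/k,\,k^{-2}\}\le c_0 \tag{6}
$$
for a small universal constant $c_0$ fixed in Step 2. In particular, $N\ge2000$.

*Step 1: a stable family.* For a nonempty family $\mathcal A$ of subsets of $[N]$, let $m_{\mathcal A}$ be the average of $f_S$ over $S\in\mathcal A$, and put
$$
W(\mathcal A)=\|m_{\mathcal A}\|^2-1/k+u\le2 .
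$$
Choose $\mathcal A$ to maximize $W(\mathcal A)|\mathcal A|^\eta$. Write $m=m_{\mathcal A}$, $w=W(\mathcal A)$ and $r_S=f_S-m$. The family $\{S:1\notin S\}$ has $W\ge u$, since its mean has inner product at least $\gamma$ with $p_1$. Comparing with this family gives
$$
w\ge u/2,\qquad|\mathcal A|\ge2^{N-1}(u/2)^{1/\eta}\ge2^{0.999N}. \tag{7}
$$

From now on, $S$ is uniform on $\mathcal A$. For an event $F$ of probability $\pi>0$, put $a_F=\mathbb E[r_S\mid F]$. Maximality gives
$$
2\langle a_F,m\rangle+\|a_F\|^2\le w(\pi^{-\eta}-1). \tag{8}
$$
Let $e_F=\mathbb E[r_S\mathbf 1_F]$. Multiplying (8) by $\pi$ and using $\pi^{1-\eta}-\pi\le\eta$, we get $2\langle e_F,m\rangle+\|e_F\|^2\le w\eta$. Since $e_{F^c}=-e_F$, it follows that
$$
2|\langle e_F,m\rangle|+\|e_F\|^2\le w\eta .
$$
Define the seminorm $[\theta]=\mathbb E|\langle r_S,\theta\rangle|$. It equals $2\langle e_F,\theta\rangle$ for $F=\{\langle r_S,\theta\rangle>0\}$, so
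$$
[m]\le w\eta,\qquad[\theta]\le2\sqrt{w\eta}\,\|\theta\|. \tag{9}
$$

*Step 2: balanced indices.* Call $i$ *balanced* if $\Pr(i\in S)\in[1/4,3/4]$. We have $1-H_2(1/4)>0.18$, so (7) and subadditivity of entropy show that at most $N/100$ indices are unbalanced.

For balanced $i$, write $g_i=\mathbb E[f_S\mid i\notin S]=m+a_i$. Concavity gives $M_{g_i}(z_i)\ge\gamma$. Step 1 gives, for every $\theta$,
$$
|\langle a_i,\theta\rangle|\le4[\theta],\qquad\|a_i\|\le4\sqrt{w\eta},\qquad\big|\|g_i\|^2-\|m\|^2\big|\le24w\eta,\qquad[g_i]\le9w\eta .
$$

We bound $[p_i]$ in two ways. First, (7) and (9) give $[p_i]\le2B\sqrt{w\eta}\lesssim w\sqrt{k\eta/u}$. Second, put $\lambda=B^2/\gamma\asymp k$. Since $\langle p_i,g_i\rangle\ge\gamma$,
$$
\|p_i-\lambda g_i\|^2\le\lambda^2(\|g_i\|^2-1/k)\lesssim k^2w .
$$
Thus $\|p_i-\lambda m\|\lesssim k\sqrt w$, and (9) gives $[p_i]\le\lambda[m]+[p_i-\lambda m]\lesssim wk\sqrt\eta$. By (6), one of these two bounds is $O(w\sqrt{c_0})$. We fix $c_0$ small enough that $24\eta\le1/10$ and $[p_i]+[g_i]\le w/100$.

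For balanced $i$ and $S\ni i$, define
$$
\Delta_{i,S}=\|r_S-a_i-v_{i,S}\|^2+\epsilon^2-\|v_{i,S}\|^2\ge0 .
$$
Apply (4) to $f_S$ and $g_i$, and average conditionally on $i\in S$. The right side is at most $\tau+16[p_i+g_i]\le\tau+0.16w$. On the left side, $\|g_i\|^2-1/k\ge0.9w-u$. Hence
$$
\mathbb E[\Delta_{i,S}\mid i\in S]+w/2\le u+\tau. \tag{10}
$$
This is impossible if $\tau\le-u$, which proves the last assertion of the lemma. Otherwise, (10) gives $w\le2\omega$ and $\mathbb E[\Delta_{i,S}\mid i\in S]\le\omega$.

We may also assume $\omega\le c_1$ for a small universal constant $c_1$. Indeed, for larger $\omega$, Lemma 8 gives $N\lesssim k+d\lesssim k+d\omega^2$.

*Step 3: typical pairs.* Call $(i,S)$ *typical* if $i$ is balanced, $|\langle r_S,p_i\rangle|\le10^4\omega$, and, in case $i\in S$, also $\Delta_{i,S}\le10^4\omega$. For balanced $i$, Markov's inequality shows that this fails with probability at most $2\cdot10^{-4}$. A second application shows that, with probability at least $0.98$, at most $N/100$ balanced indices are atypical for $S$.

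Fix a balanced index $i_0$. Let $\mathcal A^*$ consist of the sets $S\in\mathcal A$ such that:

- at most $N/50$ indices are atypical for $S$;
- $i_0\in S$ and $(i_0,S)$ is typical;
- $|\langle r_S,m\rangle|\le w$.

By (9), the last condition fails with probability at most $\eta\le1/240$. Therefore $\Pr(\mathcal A^*)\ge1/5$.

For $j\in S$, put $q_{j,S}=r_S-v_{j,S}$. If $(j,S)$ is typical, then
$$
\|q_{j,S}\|\lesssim\sqrt\omega,\qquad\|v_{j,S}\|^2\ge\epsilon^2-C\omega. \tag{11}
$$

*Step 4: a large well-separated subfamily.* For every unit vector $\theta$, we claim that
$$
\Pr\big(S\in\mathcal A^*,\ \langle r_S,\theta\rangle>2\sqrt w\big)<2^{-1/\eta}. \tag{12}
$$
Otherwise, call this event $F$. Then $|\langle a_F,m\rangle|\le w$, and (8) gives $\|a_F\|^2\le3w$. This contradicts $\langle a_F,\theta\rangle>2\sqrt w$.

For $S,S'\in\mathcal A^*$, say that $S$ *excludes* $S'$ if $|S\triangle S'|\le N/25$, or if
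$$
|\langle r_{S'},q_{j,S}\rangle|>2\sqrt w\,\|q_{j,S}\|\quad\text{for some }j\in S .
$$
A Hamming ball of radius $N/25$ has at most $2^{H_2(1/25)N}\le2^{N/4}\le2^{-1/\eta}|\mathcal A|$ elements. With (12), this shows that each $S$ excludes at most $(2N+1)2^{-1/\eta}|\mathcal A|$ sets, itself included. By Turán's theorem, there is $\mathcal I\subseteq\mathcal A^*$ in which no set excludes another, with
$$
|\mathcal I|\ge\frac{2^{1/\eta}}{30N}. \tag{13}
$$

*Step 5: a spherical code.* Take distinct $S,S'\in\mathcal I$. By (11) and $w\le2\omega$,
$$
|\langle r_{S'},q_{j,S}\rangle|\lesssim\omega\quad\text{whenever }j\in S\text{ and }(j,S)\text{ is typical}, \tag{14}
$$
and the same holds with $S$ and $S'$ exchanged.

Since $|S\triangle S'|>N/25$, some $j\in S\triangle S'$ is typical for both sets. By symmetry, assume $j\in S\setminus S'$. Subtracting the inequalities in (5) and using typicality gives
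$$
\langle r_{S'},v_{j,S}\rangle\le\langle r_S,v_{j,S}\rangle-\gamma+C\omega .
$$
Moreover, $\|r_S\|^2=\|f_S\|^2-\|m\|^2-2\langle r_S,m\rangle\le1-1/k+u+w$. By (3),
$$
2\langle r_S,v_{j,S}\rangle-2\gamma\le\|r_S\|^2+\epsilon^2-2\gamma\le\tau+u+w\le3\omega .
$$
Thus $\langle r_{S'},v_{j,S}\rangle\le C\omega$. Since $r_S=v_{j,S}+q_{j,S}$, (14) yields $\langle r_S,r_{S'}\rangle\le C\omega$.

We now use the common index $i_0$, which we drop from the notation. Expanding $v_S=r_S-q_S$ and using (11) and (14), we obtain
$$
\langle v_S,v_{S'}\rangle\le C\omega,\qquad\|v_S-v_{S'}\|^2\ge2\epsilon^2-C\omega .
$$
Non-expansiveness then gives
$$
\epsilon^2-C\omega\le\|\delta_S\|^2\le\epsilon^2,\qquad2\langle\delta_S,\delta_{S'}\rangle\le2\epsilon^2-\|v_S-v_{S'}\|^2\le C\omega .
$$
Recall that $\epsilon^2\ge1/2$. If $c_1$ is small enough, the vectors $\delta_S/\|\delta_S\|$, $S\in\mathcal I$, have pairwise inner products at most some $\alpha=C'\omega\in[u,1/5]$. Lemma 9 and (13) imply
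$$
N\lesssim L\log(30N)+L^2(1+d\omega^2).
$$
Since $\log(30N)\lesssim\sqrt N$, we conclude that $N\lesssim L^2(1+d\omega^2)$. ∎

### B.4 Choice of the parameter

Let $u_0=\min\{1,\sqrt{k_d/d}\}=\min\{1,(k/d)^{1/3},k/\sqrt d\}$. Since $k\ge1$, the definition gives
$$
u_0\ge d^{-1/2},\qquad du_0^2\le k_d\le k/u_0,\qquad\min\{k/u_0,k^2\}\le k+k_d .
$$
Apply Lemma 10 with $u=\max\{u_0,|\tau|\}\le1$, so that $L\lesssim\Lambda$. There are three cases.

- If $s\ge0$, we get $N\lesssim\Lambda^2(k+k_d+ds^2)$.
- If $s<0$ and $|\tau|<u_0$, we get $N\lesssim\Lambda^2(k+k_d)$. Here $k_d\le k/u_0\lesssim k/s_-$.
- If $s<0$ and $|\tau|\ge u_0$, then $\tau=-u$, and we get $N\lesssim\Lambda\min\{k/s_-,\,k+k_d\}$.

In each case $N\lesssim\Lambda^2D$. This proves the upper bound in Proposition 5. ∎

## C Details on the Lower Bound in Proposition 5

This appendix assumes $\gamma\le B$ but does not require $\epsilon\le B$.

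### C.1 From finite configurations to kernels

**Lemma 11.** *In a Euclidean space, take vectors $\|p_i\|\le B$ for $i\le N$, $\|f_S\|\le1$ for $S\subseteq[N]$, and $v_{i,S}$ for $i\in S$. Take also $\delta_{i,S}\in\mathbb R^d$ of norm at most $\epsilon$. Suppose that:*

1. *for each $i$, the map $0\mapsto0$, $\delta_{i,S}\mapsto v_{i,S}$ is well defined and non-expansive;*
2. *$\langle f_{S'},p_i\rangle\ge\gamma$ and $\langle f_{S'},v_{i,S}\rangle\le0$ whenever $i\in S\setminus S'$;*
3. *$\langle f_S,p_i-v_{i,S}\rangle<0$ whenever $i\in S$.*

*Then $V(\gamma)\ge N$.*

*Proof.* Kirszbraun's theorem extends any non-expansive map from a subset of one Euclidean space into another to the whole space. Use it to extend $0\mapsto p_i$, $\delta_{i,S}\mapsto p_i-v_{i,S}$. Compose the extension with the projection onto the closed convex set
$$
\{p:\langle f_{S'},p\rangle\ge\gamma\text{ for all }S'\not\ni i\},
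$$
and call the result $\Phi_i$. It is non-expansive, and by condition 2 it keeps the prescribed values.

Choose points $x_i\in\mathbb R^d$ at mutual distance at least $2B+4\epsilon$, and put $\Phi(x_i+\delta)=\Phi_i(\delta)$ for $\|\delta\|\le\epsilon$. All these values have norm at most $B+\epsilon$, so $\Phi$ is non-expansive on the union of the balls. Extend it to $\mathbb R^d$, and set $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$. The functions $\langle f_S,\Phi(\cdot)\rangle$ have RKHS norm at most one, and they $\gamma$-shatter the examples $(x_i,1)$. ∎

We will use the classical estimate $A(d,\alpha)\ge e^{d\alpha^2/2}$ for $0<\alpha<1$. It follows by greedy selection in $\{\pm d^{-1/2}\}^d$, since by Hoeffding's inequality each choice rules out at most a fraction $e^{-d\alpha^2/2}$ of the points. If $(c_T)$ is such a code and $(e_T)$ is orthonormal, then
$$
0\mapsto0,\qquad\epsilon c_T\mapsto(1-\alpha)\epsilon e_T \tag{15}
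$$
is non-expansive. Below, vectors $e$ with distinct subscripts are orthonormal.

### C.2 Four constructions

**The term $k$.** Take $N=\lfloor k\rfloor$, $p_i=Be_i$, $v_{i,S}=0$, $\delta_{i,S}=0$, and
$$
f_S=N^{-1/2}\Big(\sum_{i\notin S}e_i-\sum_{i\in S}e_i\Big).
$$
Lemma 11 gives $V(\gamma)\ge\lfloor k\rfloor\ge k/2$. In particular $V(\gamma)\ge1$, so any bound $V(\gamma)\ge\lfloor t\rfloor$ implies $V(\gamma)\ge t/2$.

**The term $ds_+^2$.** Suppose $s>0$. Let $J\ge1$ be an integer with $\gamma\sqrt J<\kappa$, and put
$$
\alpha=\tfrac12(1-\gamma\sqrt J/\kappa),\qquad N_0=\lfloor d\alpha^2/2\rfloor .
$$
Use $J$ blocks of $N_0$ indices, and write $S=(S_1,\dots,S_J)$ with $S_j\subseteq[N_0]$. Take a code $(c_T)_{T\subseteq[N_0]}$ with inner products at most $\alpha$. For $i$ in block $j$, set
$$
p_i=Be_0,\qquad f_S=\frac\gamma Be_0+\frac{\kappa}{\epsilon\sqrt J}\sum_{l=1}^Je_{l,S_l},\qquad\delta_{i,S}=\epsilon c_{S_j},\qquad v_{i,S}=(1-\alpha)\epsilon e_{j,S_j}.
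$$
We have $\|f_S\|^2\le\kappa^2(B^{-2}+\epsilon^{-2})=1$. Condition 1 follows from (15). Condition 2 holds because $i\in S\setminus S'$ forces $S_j\ne S_j'$. Condition 3 reads $\gamma<(1-\alpha)\kappa/\sqrt J$, which holds by the choice of $\alpha$. Hence $V(\gamma)\ge JN_0$.

If $s\le1$, take $J=1$. Then $\alpha\ge s/4$ and $V(\gamma)\ge\lfloor ds^2/32\rfloor$. If $s>1$, take $J=\lfloor(1+s)^2/4\rfloor\ge s^2/8$. Then $\alpha\ge1/4$ and $V(\gamma)\ge(s^2/8)\lfloor d/32\rfloor$. For $d<32$, use instead $ds^2\le32k$ and the first construction. In all cases $V(\gamma)\gtrsim ds^2$.

**The term $\min\{k_d,k/s_-\}$.** Rescale so that $\gamma=1$. Then $B=\sqrt k$ and $\epsilon\ge\kappa\ge1-s_-$. Put
$$
N=\Big\lfloor\min\Big\{\frac{k^2}{64},\ \Big(\frac{dk^2}{2048}\Big)^{1/3},\ \frac{k}{32s_-}\Big\}\Big\rfloor .
$$
We show that $V(\gamma)\ge N$. By the first construction, we may assume $N\ge k/2$. Set $t=k/(2N)\le1$ and $\alpha=t/16$. The three constraints on $N$ give, respectively,
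$$
2/k\le t/16,\qquad N\le d\alpha^2/2,\qquad s_-\le t/16 .
$$
Take a code $(c_S)_{S\subseteq[N]}$ with inner products at most $\alpha$. With $b=\sqrt{1-2/k-t/4}$, define
$$
p_i=\sqrt{\frac k2}\,(e_0+e_i),\qquad f_S=\sqrt{\frac2k}\,e_0-\sqrt{\frac t{4N}}\sum_{i\in S}e_i+b\,e_S,
$$
and let $\delta_{i,S}=\epsilon c_S$ and $v_{i,S}=(1-\alpha)\epsilon e_S$. Then $\|p_i\|=B$ and $\|f_S\|\le1$. Condition 1 follows from (15), and condition 2 holds with equality. For $i\in S$, we have $\langle f_S,p_i\rangle=1-t/2$, while $b\ge b^2$ gives
$$
\langle f_S,v_{i,S}\rangle=(1-\alpha)\epsilon b\ge1-\alpha-s_--\frac2k-\frac t4\ge1-\frac{7t}{16}.
$$
This proves condition 3. The three constructions together give $V(\gamma)\gtrsim D$, which completes the proof of Proposition 5. ∎

**The critical margin.** Let $\gamma=\kappa$ and $N=\lfloor\log_2(d+1)\rfloor$. Assign to the sets $S$ distinct vertices $c_S$ of a regular simplex in the unit sphere of $\mathbb R^d$, so that $\langle c_S,c_{S'}\rangle=-1/d$. With $e_0$ orthogonal to $\mathbb R^d$, put
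$$
p_i=Be_0,\qquad f_S=\frac\kappa Be_0+\frac\kappa\epsilon c_S,\qquad\delta_{i,S}=\epsilon c_S,\qquad v_{i,S}=\epsilon(e_0\sin\theta+c_S\cos\theta).
$$
Then $\|f_S\|=1$, $\langle f_S,p_i\rangle=\kappa$, and condition 1 holds. For small enough $\theta>0$ and $S'\ne S$,
$$
\langle f_{S'},v_{i,S}\rangle=\kappa\Big(\frac\epsilon B\sin\theta-\frac{\cos\theta}d\Big)\le0,\qquad
\langle f_S,v_{i,S}\rangle=\kappa\Big(\frac\epsilon B\sin\theta+\cos\theta\Big)>\kappa .
$$
Hence $V(\kappa)\ge\lfloor\log_2(d+1)\rfloor$.

## D Details on the Statistical Bounds

### D.1 Proof of Theorem 2

A *partial concept* takes values in $\{0,1,\star\}$. A class of partial concepts shatters a set if it realizes every $\{0,1\}$-pattern on it, and its VC dimension is defined accordingly. We use the following result of Alon et al. (2022, Theorem 12). If such a class has VC dimension at most $v\ge1$ on a domain of at most $m\ge2$ points, then there is a set of at most $\exp(Cv\log^2m)$ binary functions such that each partial concept agrees with one of them wherever its value is not $\star$.

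Fix an integer $v\ge1$, and let $\Gamma_v=\{\gamma>0:V(\gamma)\le v\}$. This set is closed upwards because $V$ is nonincreasing. On $\{z:K(x,x)\le B^2\}$, define for $\|f\|\le1$
$$
h_f(z)=\begin{cases}1&\text{if }M_f(z)<0,\\0&\text{if }M_f(z)\in\Gamma_v,\\\star&\text{otherwise.}\end{cases}
$$
A shattering by this class involves finitely many margins in $\Gamma_v$, and it is a $\gamma$-shattering for the smallest of them. The VC dimension is therefore at most $v$.

Let $P_n$ and $P_n'$ be the empirical measures of the sample and of an independent copy. The events below are projections of Borel sets, so they are universally measurable. For $t>0$ with $nt^2\ge8$, consider the event that some $f$ satisfies
$$
\sqrt{P(h_f=1)}>\sqrt{P_n(h_f\ne0)}+t. \tag{16}
$$
Given such an $f$, write $p=P(h_f=1)$ and $p'=P_n'(h_f=1)$. Since $\sqrt p-\sqrt{p'}\le(p-p')_+/\sqrt p$, Chebyshev's inequality shows that $\sqrt{p'}\ge\sqrt p-t/2$ with probability at least $1/2$. The probability of (16) is thus at most twice the probability that some $f$ satisfies
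$$
\sqrt{P_n'(h_f=1)}>\sqrt{P_n(h_f\ne0)}+t/2 .
$$

Condition on the unordered pairs $\{z_i,z_i'\}$, and apply the cited result to their union. If $h$ is a binary function extending $h_f$, the last inequality implies $\sqrt{P_n'h}>\sqrt{P_nh}+t/2$, and hence
$$
P_n'h-P_nh>\tfrac t2\sqrt{P_n'h+P_nh}.
$$
For fixed $h$, the right side is invariant under swaps within pairs, and $\sum_i(h(z_i')-h(z_i))^2\le n(P_n'h+P_nh)$. By Hoeffding's inequality over the random swaps, this event has probability at most $e^{-nt^2/8}$. Consequently, (16) has probability at most
$$
2\exp\big(Cv\log^2(2n)-nt^2/8\big).
$$

Choose $t_v^2=C'(v\log^2(2n)+\log(1/\beta))/n$, with $C'$ large enough that this probability is at most $\beta/(2v^2)$, and take a union bound over $v$. Given $\gamma\in(0,B]$, let $v=V(\gamma)\ge1$. Then $\gamma\in\Gamma_v$, so $P_n(h_f\ne0)\le R_n^\gamma(f)$, and
$$
\sqrt{\operatorname{err}(f,\epsilon)}\le\sqrt{R_n^\gamma(f)}+t_v .
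$$
Squaring and applying Proposition 5 proves the theorem. ∎

### D.2 Proof of Theorem 3

By Proposition 5 and the assumption $D\ge C$, some non-expansive kernel $\gamma$-shatters examples $z^{(0)},\dots,z^{(N)}$ with $N\ge\max\{2,cD\}$. Give $z^{(0)}$ mass $1-q$ and each other example mass $q/N$. For $S\subseteq[N]$, the quantities $\operatorname{err}(f_S,\epsilon)$ and $R_n^\gamma(f_S)$ are the true and empirical masses of $\{z^{(i)}:i\in S\}$. Let $n_i$ be the number of occurrences of $z^{(i)}$ in the sample.

Suppose first that $\ell<N/n$. Take $q=\min\{1,N/(4n)\}$ and $S=\{i\in[N]:n_i=0\}$. Since $\mathbb E\sum_{i\ge1}n_i\le N/4$, we have $|S|\ge N/2$ with probability at least $1/2$. In that case $R_n^\gamma(f_S)=0$ and
$$
\operatorname{err}(f_S,\epsilon)\ge q/2\gtrsim\min\{1,\sqrt{\ell N/n}+N/n\}.
$$

Suppose now that $\ell\ge N/n$. Take $q=\ell$, $\mu=n\ell/N\ge1$ and $S=\{i\in[N]:n_i<\mu\}$. Then $R_n^\gamma(f_S)\le\ell$, and
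$$
\operatorname{err}(f_S,\epsilon)-R_n^\gamma(f_S)=Z/n,\qquad Z=\sum_{i=1}^N(\mu-n_i)_+ .
$$
Each $n_i$ is binomial with mean $\mu$, variance in $[\mu/2,\mu]$, and fourth central moment at most $4\mu^2$. Hölder's inequality gives $\mathbb E(\mu-n_i)_+=\frac12\mathbb E|n_i-\mu|\gtrsim\sqrt\mu$. Also $\mathbb EZ^2\le N^2\mu$. By the Paley–Zygmund inequality, with probability at least $c$,
$$
Z/n\gtrsim N\sqrt\mu/n=\sqrt{\ell N/n}\ge N/n .
$$
Since $N\gtrsim D$, the theorem follows in both cases. ∎

### D.3 Proof of Corollary 4

For $\gamma>\kappa$, apply Theorem 1 with $\gamma-\kappa$ in place of $\gamma$, using $\kappa(x_i)\le\kappa$ and $\bar B\le B$.

For $\gamma\le\kappa$, Appendix C gives $V(\gamma)\ge V(\kappa)\ge\lfloor\log_2(d+1)\rfloor$. Choose $d$ large enough that $N\ge n/(1-a)$ examples are $\gamma$-shattered, and let $P$ be uniform on them. If $S$ indexes the examples absent from the sample, then $R_n^\gamma(f_S)=0$ and $\operatorname{err}(f_S,\epsilon)\ge1-n/N\ge a$. ∎
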